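# Optimal Rates of User-Level Differentially Private Multi-Armed Bandits for Every Arrival Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic $K$-armed bandits in which users return, and the sequence of pulled arms must be differentially private with respect to all rewards of any one user. The known optimal rates assume that each user appears once. We allow any arrival schedule, with no bound on the number of rounds per user. In the first part, we define an explicit combinatorial complexity of the schedule. We prove that it determines the minimax regret on that schedule, under pure and approximate privacy, up to polylogarithmic factors in the regret and in $\epsilon$. In the second part, we evaluate this complexity. With at most $m$ rounds per user, we obtain tight rates that separate pure from approximate privacy by a power of $K$. With power-law participation, privacy multiplies the regret $\sqrt{KT}$ by a factor that depends polynomially on both $1/\epsilon$ and $K$.

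## 1 INTRODUCTION

Multi-armed bandit algorithms learn from the reactions of people, and their later choices can reveal those reactions. Differential privacy (DP) (Dwork et al., 2006) limits this leakage. When each of the $T$ rounds belongs to a different person, its cost is well understood: the minimax regret is $\tilde\Theta(\sqrt{KT}+K/\epsilon)$, capped at $T$ (Sajed and Sheffet, 2019; Azize and Basu, 2022).

In recommendation and mobile health, however, people come back, and protecting a person means protecting all of their rounds. If nobody has more than $m$ rounds, group privacy gives regret $\tilde O(\sqrt{KT}+Km/\epsilon)$. This bound ignores the order of arrivals, and it is vacuous when a few users own much of the traffic. To our knowledge, the literature contains no matching bounds for returning users in this model, even when all users have the same number of rounds.

We determine the minimax regret schedule by schedule. Our contributions are as follows (see Table 1).

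- In Section 4, we bound the minimax regret on every schedule $\sigma$ from above and below by one quantity $\Phi(\sigma,\cdot)$. The algorithm sees the schedule online and takes a single tuning number. The lower bound holds even for algorithms that know the schedule in advance.
- In Section 5, we evaluate $\Phi$ for at most $m$ rounds per user. For $\epsilon=1$, $m=K$ and $T=K^2$, the regret is $\tilde\Theta(K^{5/3})$ under pure DP and $\tilde\Theta(K^{3/2})$ under approximate DP. Group privacy gives only the trivial bound $K^2$.
- We also evaluate $\Phi$ for Zipf participation, where one user owns a constant fraction of all rounds.

**Table 1.** Regret up to logarithms and the cap $T$, with $G_0=\sqrt{KT/\epsilon}+K^{1/3}T^{2/3}$.

| Schedule | From earlier work | This paper (upper and lower bound) |
|---|---|---|
| At most $m$ rounds per user, pure DP | $\sqrt{KT}+\frac{Km}\epsilon$ | $\sqrt{KT}+\frac m\epsilon+\min\{G_0,\ \frac{K\sqrt m}{\epsilon}+K(\frac m\epsilon)^{2/3}\}$ |
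| At most $m$ rounds per user, approximate DP | $\sqrt{KT}+\frac{Km}\epsilon$ | $\sqrt{KT}+\frac m\epsilon+\min\{G_0,\ \frac{Km^{1/3}}{\epsilon}+(\frac{K^3mT}{\epsilon^2})^{1/4}\}$ |
| Zipf with exponent $\beta\in(1,2]$, large $T$ | $T$ | $\sqrt{KT}\,\max\{\frac1\epsilon,(\frac K{\epsilon^2})^{1/6}\}^{\beta-1}$ |
| Arbitrary $\sigma$ | none | $\Phi(\sigma,\tilde\Theta(\epsilon))$ |

All proofs are in the appendix.

## 2 RELATED WORK

Private successive elimination is due to Sajed and Sheffet (2019). Tao et al. (2022) combine it with a truncation level that changes between epochs, a device we apply to per-user sums. Chowdhury and Zhou (2022, 2023) give upper bounds for returning users through composition. Huang et al. (2023) study user-level privacy for synchronized clients in linear contextual bandits, and their upper bound needs diversity and margin conditions.

The closest work in technique is Luu (2026), who finds the minimax regret under *joint* DP with one round per user. That paper separates selecting one arm from estimating all arms, and applies fingerprinting to pull counts. We use both ideas, including its three-component prior. The new issues here are that a user's influence depends on how the learner adaptively divides that user's rounds among arms, and that the lower bound must track all scales along an arbitrary schedule.

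For user-level mean estimation, Levy et al. (2021) truncate per-user averages, Narayanan et al. (2022) treat few users, and Zhao et al. (2024) use a Huber estimator, as we do. Amin et al. (2019) analyze capping each user's contribution. George et al. (2022) study continual mean estimation under arbitrary arrivals, with matching lower bounds when contributions are equal. We also use propose-test-release (Dwork and Lei, 2009), fingerprinting in its score form (Bun et al., 2014; Cai et al., 2023), and an adaptive variant of the total-variation argument of Karwa and Vadhan (2018).

## 3 PRELIMINARIES

### 3.1 Bandits with Returning Users

Let $2\le K\le T$. A *schedule* $\sigma=(u_1,\dots,u_T)$ is a fixed, public sequence of users. The reward table $X\in[0,1]^{T\times K}$ has independent entries, and those in column $a$ are identically distributed with mean $\mu_a$. In round $t$ the learner sees $u_t$, pulls $a_t$ and observes $x_t=X_{t,a_t}$. The regret is $\sum_t\mathbb E[\mu^*-\mu_{a_t}]$, where $\mu^*=\max_a\mu_a$. We write $T_a(t)$ for the number of pulls of $a$ up to round $t$, and $m_u(I)$ for the number of rounds of user $u$ in a set $I$.

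### 3.2 Differential Privacy

**Definition 1.** An algorithm is *user-level $(\epsilon,\delta)$-DP* if, for any tables $X,X'$ that differ only in the rows of one user and any set $E\subseteq[K]^T$,
$$\mathbb P_X[(a_1,\dots,a_T)\in E]\le e^\epsilon\,\mathbb P_{X'}[(a_1,\dots,a_T)\in E]+\delta .$$

We assume $0<\epsilon\le1$ and $0\le\delta\le\min\{\epsilon,1/T\}$. Changing one user then moves the law of the actions in total variation by at most
$$1-e^{-\epsilon}(1-\delta)\le2\epsilon. \tag{1}$$
Let $\mathcal R^*(\sigma,\epsilon,\delta)$ be the minimax regret of such algorithms on $\sigma$. Put $J=\lceil\log_2T\rceil+1$. Put $\ell=J$ if $\delta=0$, and $\ell=J+\ln(1/\delta)$ otherwise. Tildes hide powers of $\ell$.

We use the Laplace, Gaussian and exponential mechanisms (Dwork and Roth, 2014). For $\ell_2$-sensitivity $s$ and $\epsilon<1$, Gaussian noise of standard deviation $s\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP. For a loss of sensitivity $s$ on a finite set $\mathcal O$, the exponential mechanism is $\epsilon$-DP. With probability $1-p$, its loss exceeds the minimum by at most $(2s/\epsilon)\ln(|\mathcal O|/p)$.

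### 3.3 The Complexity of a Schedule

A *scale* is a number $2^{-i}$ with $i\ge1$. Fix a nominal privacy level $\gamma>0$ and define
$$V_I(w)=\sum_u\min\{m_u(I),w\},\qquad N_\kappa(D,r)=\max\Big\{\frac1{D^2},\ \frac{\sqrt r}{\gamma D},\ \frac r{\kappa\gamma}\Big\}.$$
Thus $V_I(w)$ counts the rounds of $I$ left after capping each user at $w$ rounds. The function $N_\infty$ omits the third term. Unless stated otherwise, $\kappa=1$ if $\delta=0$ and $\kappa=K$ if $\delta>0$.

**Definition 2.** Fix a budget $R>0$.

- An interval $I$ *screens at $D$* if $KN_\kappa(D,r)\le\min\{V_I(r),R/D\}$ for some real $r\ge1$.
- It *selects at $\Delta$ after $D$* if $KN_1(\Delta,r)\le\min\{V_I(Kr),R/D\}$ for some real $r\ge1$.

The budget $R$ is *feasible* if the following holds for every scale $\Delta$ with $R/\Delta\le T$. The first $R/\Delta$ rounds contain disjoint intervals $I_1<\dots<I_j<I$, for some $j\ge0$, such that each $I_i$ screens at $2^{-i}$ and $I$ selects at $\Delta$ after $2^{-j}$. Let $\Phi(\sigma,\gamma)$ be the infimum of the feasible budgets.

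To read the definition, note that regret $R$ calls for a $\Delta$-optimal arm by time $R/\Delta$. Once the arms with gap above $D$ are screened out, the learner can afford $R/D$ exploratory pulls. Screening publishes information about every arm, while selection publishes one arm. Selection can therefore take $K$ times more rounds from each user.

Feasibility is preserved when $R$ increases. Every $R>T/2$ is feasible, and $R=1$ is not.

## 4 REGRET ON AN ARBITRARY SCHEDULE

Set $\Lambda=C\ell^5$ for a large absolute constant $C$, and $\gamma=\epsilon/\Lambda$. The right cap depends on future arrivals, so we try all caps in parallel. For each stage $j\in\{0,\dots,J-1\}$ and each $r\in\{1,2,4,\dots,2^{J-1}\}$, we define the following *tasks*. Here $o_u$ is a random offset of user $u$, and arms are read modulo $K$.

| Task | Target $d$ | $N$ | Cap | Arm proposed in the $k$-th claimed round of $u$ | $\rho$ |
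|---|---|---|---|---|---|
| Selection | any scale $\ge2^{-J}$ | $N_1(d,r)$ | $Kr$ | $o_u+k$ | $r$ |
| Screening, $\delta=0$ | $2^{-j-1}$ | $N_1(d,r)$ | $r$ | $o_u$ | $r$ |
| Screening, $\delta>0$ | $2^{-j-1}$ | $N_K(d,r)$ | $r$ | $o_u+k$ | $\lceil r/K\rceil$ |

We keep only tasks with $KN\le2^{j+1}R$. There are at most $L=2J^3$ of them, and we give them distinct labels in $[L]$. An open task *claims* a round if it has so far claimed fewer rounds of that user than its cap. It *completes*, and stops claiming, when it has $\lceil KN/2\rceil$ rounds. It proposes any one arm to any one user at most $\rho$ times.

**Algorithm 1: Screen and Select** (input $K,T,\epsilon,\delta,R$)

1. Set $A_0=[K]$, let the leader be arm 1, and open the stage-0 tasks.
2. Give each new user an independent uniform label in $[L]$ and offset $o_u\in[K]$.
3. In round $t$, consider the task with the label of $u_t$, if there is one, and let $j$ be its stage. If it claims the round and proposes an arm of $A_j$, pull that arm and give the reward to the task. Otherwise pull the leader.
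4. When a selection task completes, run Algorithm 2 on it. The leader is the output of a completed selection task with the smallest target.
5. When the first stage-$j$ screening task completes (ties broken by $r$), run Algorithm 2 to get $\hat\mu$. Set $A_{j+1}=\{a\in A_j:\hat\mu_a\ge\max_{a'\in A_j}\hat\mu_{a'}-2\Lambda d\}$ and open the stage-$(j+1)$ tasks.

For a completed task of stage $j$ and an arm $a\in A_j$, let $n_a$ be the number of rewards of $a$ that the task received. Let $W_{u,a}(z)$ be the sum of $x_t-z$ over those that came from user $u$. Put
$$\bar n=\frac N{4L},\qquad b=2J\sqrt\rho,\qquad q_a(z)=\sum_u\operatorname{clip}_{[-2b,2b]}W_{u,a}(z).$$
The function $q_a$ is non-increasing and $T$-Lipschitz, and has a root in $[0,1]$. One user changes it by at most $4b$ at every point.

**Algorithm 2: Private Release** (with grid $\mathcal Z=\{0,1/T,\dots,1\}$)

- *Selection.* Run the exponential mechanism on $A_j\times\mathcal Z$ with loss $\max\{|q_a(z)|,\max_{a'\in A_j}q_{a'}(z)\}$. Output the arm.
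- *Screening, $\delta=0$.* For each $a\in A_j$, draw $\hat\mu_a\in\mathcal Z$ by the exponential mechanism with loss $|q_a(z)|$.
- *Screening, $\delta>0$.* Let $k_0=\lceil(4/\epsilon)\ln(LT/\delta)\rceil$ and
$$\psi=\max_{a\in A_j}\ \inf_{z\in\mathbb R}\Big(\#\{u:|W_{u,a}(z)|>b\}+\frac{|q_a(z)|}{4b}\Big).$$
If some $n_a<\bar n$, or $\psi+\mathrm{Lap}(4/\epsilon)>k_0$, output $\hat\mu=0$. Otherwise release the smallest roots in $[0,1]$ of the $q_a$ by the $(\epsilon/2,\delta)$ Gaussian mechanism with sensitivity $8b\sqrt{\min\{r,K\}}/\bar n$.

**Theorem 1.** For every schedule and every $R$, Algorithm 1 is user-level $(\epsilon,\delta)$-DP.

**Lemma 1.** With probability $1-O(1/T)$, every screening output satisfies $|\hat\mu_a-\mu_a|\le\Lambda d$ on $A_j$, and every selected arm has mean within $2\Lambda d$ of the best mean in $A_j$.

**Theorem 2 (Upper Bound).** On every schedule for which $R$ is feasible at $\gamma=\epsilon/\Lambda$, Algorithm 1 has regret $O(\ell^6R)$. Hence
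$$\mathcal R^*(\sigma,\epsilon,\delta)=O\big(\ell^6\,\Phi(\sigma,\epsilon/\Lambda)\big).$$

The next theorem shows that no other use of the schedule is much better.

**Theorem 3 (Lower Bound).** Let $\eta=cJ^{-6}$ for a small absolute constant $c>0$. For every schedule, even with Bernoulli rewards,
$$\mathcal R^*(\sigma,\epsilon,\delta)\ge\tfrac12\eta^2\,\Phi(\sigma,\epsilon/\eta).$$

The proof cuts time at the earliest moments when screening becomes possible, and draws gaps at all scales at once. Before the $j$-th cut, a private learner cannot tell optimal arms from arms with gap $\eta2^{-j}$. Low regret then forces it to pull a typical optimal arm rarely. With so few pulls, it fails to notice when such an arm is made slightly better than all the others.

**Remark 1.** The two theorems evaluate $\Phi$ at privacy levels that differ by a polylogarithmic factor. On irregular schedules $\Phi$ can jump as $\gamma$ varies, so the general result is tight only up to this shift in $\epsilon$. For the schedules below, the shift costs only logarithms in the regret.

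## 5 BOUNDED AND HEAVY-TAILED PARTICIPATION

Recall that $G_0=\sqrt{KT/\epsilon}+K^{1/3}T^{2/3}$, and let
$$G_1=\begin{cases}K\sqrt m/\epsilon+K(m/\epsilon)^{2/3},&\delta=0,\\[2pt] Km^{1/3}/\epsilon+(K^3mT/\epsilon^2)^{1/4},&\delta>0.\end{cases}$$

**Theorem 4 (Bounded Participation).** Let $1\le m\le T$. The maximum of $\mathcal R^*(\sigma,\epsilon,\delta)$ over schedules with at most $m$ rounds per user is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac m\epsilon+\min\{G_0,G_1\}\Big\}\Big).$$
Algorithm 1 attains this rate with a budget that depends only on $K,T,m,\epsilon,\delta$. Consecutive sessions of length $m$ give the lower bound.

**Remark 2.** In mean estimation, $m$ samples per user multiply the privacy term by $\sqrt m$. The analogous guess for bandits is $K\sqrt m/\epsilon$, after a start-up cost $m/\epsilon$. Theorem 4 shows that this guess can be polynomially too small under pure DP and polynomially too large under approximate DP.

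Now let $p_u\propto u^{-\beta}$ for $u\in[T]$. Call a schedule *$\beta$-Zipf* if $|m_u(I)-p_u|I||\le2$ for every user $u$ and interval $I$. Such schedules exist: for every probability vector, some sequence has discrepancy below one on all prefixes (Tijdeman, 1980).

**Theorem 5 (Heavy-tailed Participation).** Fix $\beta\in(1,2]$ and let $T\ge(K/\epsilon^2)^4$. On every $\beta$-Zipf schedule, with constants depending on $\beta$,
$$\mathcal R^*(\sigma,\epsilon,\delta)=\tilde\Theta\Big(\sqrt{KT}\,\max\big\{1/\epsilon,\ (K/\epsilon^2)^{1/6}\big\}^{\beta-1}\Big).$$

**Remark 3.** Here the cost of privacy stays in the leading term as $T$ grows. Even for $\epsilon=1$, it raises the exponent of $K$.

## 6 CONCLUSIONS

We characterized the regret of user-level private bandits on every arrival schedule, and derived closed forms for bounded and power-law participation. We did not optimize the logarithms. Our model makes all arms visible and gives all users the same reward distributions. We do not treat joint privacy, under which a user's own arms may depend freely on that user's rewards.

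## References

- Amin, Kulesza, Muñoz Medina, Vassilvitskii (2019). Bounding user contributions: a bias-variance trade-off in differential privacy. ICML.
- Azize, Basu (2022). When privacy meets partial information. NeurIPS.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. STOC.
- Cai, Wang, Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv.
- Chowdhury, Zhou (2022). Shuffle private linear contextual bandits. ICML.
- Chowdhury, Zhou (2023). Distributed differential privacy in multi-armed bandits. ICLR.
- Dwork, Lei (2009). Differential privacy and robust statistics. STOC.
- Dwork, McSherry, Nissim, Smith (2006). Calibrating noise to sensitivity in private data analysis. TCC.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- George, Ramesh, Singh, Tyagi (2022). Continual mean estimation under user-level privacy. arXiv:2212.09980.
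- Huang et al. (2023). Federated linear contextual bandits with user-level differential privacy. ICML.
- Karwa, Vadhan (2018). Finite sample differentially private confidence intervals. ITCS.
- Levy et al. (2021). Learning with user-level privacy. NeurIPS.
- Luu (2026). The price of joint differential privacy in bandits. arXiv:2612.44592.
- Narayanan, Mirrokni, Esfandiari (2022). Tight and robust private mean estimation with few users. ICML.
- Sajed, Sheffet (2019). An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. ICML.
- Tao, Wu, Zhao, Wang (2022). Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. AISTATS.
- Tijdeman (1980). The chairman assignment problem. *Discrete Mathematics.*
- Zhao et al. (2024). A Huber loss minimization approach to mean estimation under user-level differential privacy. NeurIPS.

## A TECHNICAL LEMMAS

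**Lemma 2 (Coarsening).** An interval that screens at a scale $D\le1/4$ also screens at $2D$.

*Proof.* Replace $r$ by $r'=\max\{1,r/2\}$. Then $V_I(r')\ge V_I(r)/2$. Also $N_\kappa(2D,r')\le N_\kappa(D,r)/2$. For $r\ge2$ this holds term by term. For $r<2$, the third term of $N_\kappa(2D,1)$ is dominated by the second. ∎

Write $I\setminus H$ for the rounds of $I$ whose users are outside $H$.

**Lemma 3 (Pruning).** Let $\kappa\in\{1,K\}$, $g=K/\kappa$ and $D\le1$. Suppose $\min\{V_I(gr),B\}<KN_\kappa(D,r)$ for all $r\ge1$. Then some set $H$ of at most $1/\gamma$ users satisfies
$$\min\{V_{I\setminus H}(gr),B\}<KN_\infty(D,r)\quad\text{for all }r\ge1.$$

*Proof.* Let $r_1=\kappa^2/D^2$. For $r\le r_1$ we have $N_\kappa=N_\infty$, so only $r>r_1$ matters. If $B<KN_\infty(D,r_1)$, take $H=\emptyset$. Otherwise
$$V_I(gr_1)<KN_\infty(D,r_1)=gr_1\max\{1/\kappa,1/\gamma\}.$$
Let $H=\{u:m_u(I)\ge gr_1\}$. The integer $|H|$ is less than $\max\{1/\kappa,1/\gamma\}$, so it is at most $1/\gamma$. Finally, $|I\setminus H|\le V_I(gr_1)<KN_\infty(D,r)$ for $r>r_1$. ∎

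For the next lemma, fix a time $t_0$ and a set $S$ of arms. For $a\in S$, let $\zeta_a$ be a stopping time, meaning that $a_1,\dots,a_t$ determine whether $\zeta_a\le t$. Put $Y_a=\mathbf 1\{\zeta_a\le t_0\}$. Fix at most $2J$ disjoint subsets of $[1,t_0]$, called *pieces*. Round $t$ is *counted* if it lies in a piece, $a_t\in S$, and $t<\zeta_{a_t}$.

**Lemma 4 (Score Bound).** Let $\gamma\ge\epsilon$, $D\le1$ and $\Gamma\ge\max\{1,|S|\}$. Consider a user-level $(\epsilon,\delta)$-DP algorithm that ignores the rewards in $[1,t_0]$ outside the pieces. Suppose that for every action sequence, piece and $r\in\{1,2,4,\dots\}$, the number $M$ of users with at least $r$ counted rounds in the piece satisfies $rM\le\Gamma N_\infty(D,r)$. Then, at every Bernoulli instance $\mu\in[1/4,3/4]^K$,
$$\sum_{a\in S}\frac{\partial}{\partial\mu_a}\mathbb E Y_a\le\frac{28J^2\Gamma}{D}.$$

*Proof.* Let $v_a=\mu_a(1-\mu_a)\ge3/16$. Differentiating the law of the table gives
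$$\partial_{\mu_a}\mathbb EY_a=\sum_t\mathbb E[Y_a(X_{t,a}-\mu_a)]/v_a .$$
The event that $t$ is counted and $a_t=a$ does not depend on $X_{t,a}$. Off this event, changing $X_{t,a}$ does not change $Y_a$, because the entry is unused or $Y_a$ is already determined. The quantity to bound therefore equals
$$\mathbb E\sum_{t\text{ counted}}\frac{Y_{a_t}}{v_{a_t}}(X_{t,a_t}-\mu_{a_t}). \tag{2}$$

Put a round in class $(P,r)$ if it is the $k$-th counted round of its user in piece $P$, with $r\le k<2r$. There are at most $2J^2$ classes, and $a_1,\dots,a_t$ determine the class of $t$. A class has at most $r$ rounds from each of $M$ users. We show that each class contributes at most $14\Gamma/D$.

*Case $N_\infty(D,r)=D^{-2}$.* The class has at most $\Gamma/D^2$ rounds. Let $k_a$ of them pull $a$. The centered rewards of these rounds sum to a martingale with variance $v_a\mathbb Ek_a$. By Cauchy–Schwarz, the contribution is at most
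$$\sum_{a\in S}\sqrt{\mathbb Ek_a/v_a}\le3\sqrt{|S|\Gamma}/D\le3\Gamma/D .$$

*Case $N_\infty(D,r)=\sqrt r/(\gamma D)$.* Now $M\sqrt r\le\Gamma/(\epsilon D)$. Let $F_u(\mathbf a)$ be user $u$'s part of this class in (2), viewed as a function of the action sequence with $X$ fixed. Then $|F_u|\le4m_u$, where $m_u=m_u([T])$.

Let $\mathbf a'$ be the actions on a table in which the rows of $u$ are resampled. Condition on both tables and apply privacy to the positive and negative parts of $F_u$. This gives
$$\mathbb EF_u(\mathbf a)\le\mathbb EF_u(\mathbf a')+2\epsilon\,\mathbb E|F_u(\mathbf a')|+8\delta m_u.$$
The sequence $\mathbf a'$ has the law of $\mathbf a$ and is independent of the original rows of $u$. Hence $\mathbb EF_u(\mathbf a')=0$ and $\mathbb E|F_u(\mathbf a')|\le3\sqrt r\,\mathbb P(u\text{ has a round in the class})$. Summing over users gives at most $6\epsilon\sqrt r\,\mathbb EM+8\delta T\le14\Gamma/D$. ∎

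## B OMITTED PROOFS FOR SECTION 4

Every task has $N\ge\rho/(2\gamma)$ and $\rho\le r$. With $\alpha=\Lambda d$ and $C'=C/16$, the definitions give
$$\bar n\ge C'\ell^2\rho/\epsilon,\qquad \bar n\alpha^2\ge C'\ell^2,\qquad\bar n\alpha\ge C'\ell^2\sqrt r/\epsilon. \tag{3}$$

### Proof of Theorem 1

Condition on the labels and offsets. Claims and completion times depend only on the schedule, and the actions are a function of the outputs of Algorithm 2. Given earlier outputs, each call reads fixed entries of the table, and each user's rows enter at most one call. It suffices to prove that each call is private.

Selection is one exponential mechanism. In screening with $\delta=0$, each user affects only one of the exponential mechanisms.

For $\delta>0$, we may assume that all $n_a\ge\bar n$, since this condition does not depend on rewards. The statistic $\psi$ has sensitivity 2, so the test is $\epsilon/2$-DP. Take two adjacent inputs. If $\psi>2k_0$ on both, both output $0$ with probability at least $1-\delta$.

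Otherwise each arm has a point $z$ at which the expression in $\psi$ is at most $3k_0$ for both inputs. Users with $|W_{u,a}(z)|\le b$ are not clipped anywhere on $[z-b/\rho,z+b/\rho]$. On this interval, $q_a$ therefore decreases at rate at least $\bar n-3k_0\rho\ge\bar n/2$. By (3),
$$|q_a(z)|\le12k_0b<(\bar n/2)(b/\rho).$$
So on both inputs $q_a$ has a unique root, and it lies in this interval. The two roots differ by at most $8b/\bar n$. The changed user touches at most $\min\{r,K\}$ arms, so the stated sensitivity is valid for this pair. Composition finishes the proof. ∎

### Proof of Lemma 1

Define $n_a$ and $W_{u,a}$ for all arms, active or not, through the table entries proposed to users with the task's label. These entries are chosen independently of the table.

For a completed task, $n_a$ is a sum of independent variables in $[0,\rho]$ with mean at least $2\bar n$. Thus $\mathbb P(n_a<\bar n)\le e^{-\bar n/(4\rho)}$. Together with Hoeffding's inequality and a union bound, this shows that with probability $1-O(1/T)$, all completed tasks, arms and users satisfy
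$$n_a\ge\bar n,\qquad|W_{u,a}(\mu_a)|\le J\sqrt\rho,\qquad\Big|\sum_uW_{u,a}(\mu_a)\Big|\le J\sqrt{n_a}.$$
Assume this event, and put $h=\min\{\alpha,\rho^{-1/2}\}$. For $|z-\mu_a|\le h$ we have $|W_{u,a}(z)|\le b$, so nothing is clipped. By (3), $\bar nh^2\ge C'\ell^2$, so the empirical mean is within $h/2$ of $\mu_a$. By monotonicity,
$$q_a(z)\ge\bar nh/2\ \text{ for }z\le\mu_a-h,\qquad q_a(z)\le-\bar nh/2\ \text{ for }z\ge\mu_a+h. \tag{4}$$

Each exponential mechanism has a candidate of loss at most 1. For screening, round a root to the grid. For selection, do so for the arm with the largest root. So with probability $1-O(1/T)$ all outputs have loss $O(Jb/\epsilon)$. This is below $\bar nh/2$, since (3) gives $\bar nh\ge C'\ell b/(2\epsilon)$. By (4), each output satisfies $|z-\mu_a|<h$. A selected pair also satisfies $z>\mu_{a'}-h$ for all $a'\in A_j$. This proves the claims for these mechanisms.

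For screening with $\delta>0$, evaluating at the empirical means shows that $\psi=0$ and that these means are the roots. The test fails with probability at most $1/(LT)$. Since $\rho\min\{r,K\}\le2r$, all Gaussian noises are $O(\ell^2\sqrt r/(\bar n\epsilon))$ with probability $1-O(1/T)$. By (3), this is at most $\alpha/2$. ∎

### Proof of Theorem 2

The failure event of Lemma 1 costs $O(1)$. Outside it, each $A_j$ contains an optimal arm, and all its arms have gap at most $4\Lambda2^{-j}$. A stage-$j$ task claims at most $2^{j+1}R$ rounds, and each of them carries its label with probability $1/L$. Summing over tasks, exploration costs at most $8\Lambda R$ in expectation.

Fix a scale $\Delta$ with $R/\Delta\le T$, and take the intervals of Definition 2. Every witness $r$ is at most $KN\le T$, and every scale involved is at least $T^{-1/2}$. Rounding $r$ down to a power of two does not increase $N$ and loses at most half of $V$. So the corresponding task exists, and the interval contains enough rounds to complete it.

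By induction, stage $i$ opens by the end of $I_i$. Hence a selection task with target $\Delta$ completes by round $R/\Delta$. The leader therefore has gap at most $2\Lambda\Delta$ in the rounds $(R/\Delta,2R/\Delta]$. There are at most $J$ such ranges, and the first $2R$ rounds cost at most $2R$. The total regret is $O(J\Lambda R)$. ∎

### Proof of Theorem 3

Let $\gamma=\epsilon/\eta$. The budget $R=\max\{1,\Phi(\sigma,\gamma)/2\}$ is infeasible. Suppose that a private algorithm has regret at most $\eta^2R$ on every Bernoulli instance. By relabelling the arms at random, we may assume that it is symmetric in the arms.

To *mute* a set $H$ of users is to replace their rewards by zero. This preserves privacy and symmetry. By (1), it changes the probability of any event about the actions by at most $2\epsilon|H|$.

**Step 1: cutting time.** Let $\Delta$ witness infeasibility, and put $t^*=\lfloor R/\Delta\rfloor$, $D_j=2^{-j}$ and $\tau_0=0$. Let $I_j=(\tau_{j-1},\tau_j]$ be the shortest such interval that screens at $D_j$ and ends by $t^*$. When there is none, set $\tau_j=t^*$ and stop. Screening at $D_j$ requires $4^j\le T$, so there are at most $J$ intervals. Put $s_j=R/(2KD_j)$.

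Split the last round off each screening interval. A single round never screens. By minimality and Lemma 2, $[1,\tau_j]$ is thus partitioned into at most $2J$ intervals $I$, each satisfying
$$\min\{V_I(r),Ks_j\}<KN_\kappa(D_j,r)\quad\text{for all }r\ge1. \tag{5}$$
By infeasibility, $I_j$ does not select at $\Delta$ after $2D_j$. That is,
$$\min\{V_{I_j}(Kr),Ks_j\}<KN_1(\Delta,r)\quad\text{for all }r\ge1. \tag{6}$$

**Step 2: the prior.** Let $\mu_a=1/2-\theta_a$, with $\theta_1=0$. Each other arm independently draws a uniform level $j\in[J]$ and one of three equally likely types:

- *top*: $\theta_a=0$;
- *bottom*: $\theta_a=\eta D_j$;
- *middle*: $\theta_a$ is uniform on $[0,\eta D_j]$.

For $a\ge2$, let $f_j(z)$ be the probability that $T_a(\tau_j)>s_j$ when $\theta_a=z$ and the other arms follow the prior. By symmetry, it does not depend on $a$. The regret assumption gives
$$\eta^2R\ge\frac{K-1}{3J}\,\eta D_js_j\,f_j(\eta D_j),\qquad\text{so}\qquad f_j(\eta D_j)\le12J\eta.$$
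The next two steps prove
$$f_j(0)=O(J^2\sqrt\eta). \tag{7}$$
In both, fix $j$, write $D=D_j$ and $t_0=\tau_j$, and let $\zeta_a$ be the first $t$ with $T_a(t)>s_j$. At most $Ks_j$ rounds are counted.

**Step 3: proof of (7) for $\delta>0$.** Apply Lemma 3 to each interval in (5), and mute the union $H$ of the resulting sets. Probabilities change by at most $4J\eta$. Let $\tilde f$ denote $f_j$ for the muted algorithm.

Take the pieces $I\setminus H$, and let $S$ be the middle arms of level $j$. In each piece,
$$rM\le\min\{V_{I\setminus H}(r),Ks_j\}<KN_\infty(D,r).$$
So Lemma 4 applies with $\Gamma=K$. Averaging it over the prior gives
$$\frac{K-1}{3J}\cdot\frac{\tilde f(0)-\tilde f(\eta D)}{\eta D}\le\frac{28J^2K}{D}.$$
Hence $f_j(0)=O(J^3\eta)$, which implies (7).

**Step 4: proof of (7) for $\delta=0$.** Let $S$ be the top and bottom arms of level $j$, with signs $\xi_a=1$ and $\xi_a=-1$ respectively. For $U=\sum_{a\in S}\xi_aY_a$,
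$$\mathbb EU=\frac{K-1}{3J}\big(f_j(0)-f_j(\eta D)\big). \tag{8}$$
Condition on $S$ and on the means outside $S$. Use the single piece $[1,t_0]$, and let $k_u$ be the number of counted rounds of $u$. Summing (5) over the intervals gives, for every action sequence,
$$r\cdot\#\{u:k_u\ge r\}\le2JKN_1(D,r). \tag{9}$$

Let $r_0\ge1$ be the least power of two with $N_1(D,r_0)>D^{-2}$. Call the first $r_0-1$ counted rounds of a user *early*, and the remaining counted rounds *late*. Summing (9) over powers of two below $r_0$ shows that there are at most $2J^2K/D^2$ early rounds.

Let $P$ be the true law of the signs and the first $t_0$ rounds. Define $P'$ by making the rewards of late rounds fair coins, and $P''$ by doing so for all counted rounds.

*From $P$ to $P'$.* Fix $\xi$ and an action sequence $\mathbf a$. Let $\pi(\mathbf a\mid x)$ be the probability of playing $\mathbf a$ on a table with $X_{t,a_t}=x_t$. Both $P(\mathbf a\mid\xi)$ and $P'(\mathbf a\mid\xi)$ are averages of $\pi(\mathbf a\mid x)$ under product laws for $x$, determined by $(\mathbf a,\xi)$.

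By pure privacy, one user's coordinates change $\pi$ by a factor of at most $e^\epsilon$. Replacing their law by one at total variation distance $\nu$ therefore changes the average by a factor of at most $1+(e^\epsilon-1)\nu\le e^{2\epsilon\nu}$.

Only users with $k_u\ge r_0$ are affected. Let $k_u\in[r,2r)$ for a power of two $r\ge r_0$. Pinsker's inequality gives $\nu\le\min\{1,D\sqrt r\}$. For these $r$,
$$\frac{N_1(D,r)}r=\frac1{\gamma\min\{1,D\sqrt r\}}.$$
By (9), the distances sum to at most $2J^2K/\gamma$. Therefore $P(\mathbf a\mid\xi)\le e^{4J^2K\eta}P'(\mathbf a\mid\xi)$.

*From $P'$ to $P''$.* Each early round multiplies the conditional second moment of the likelihood ratio by at most $1+4\eta^2D^2$. Hence $\mathbb E''(dP'/dP'')^2\le e^{8J^2K\eta^2}$.

*Under $P''$.* The sign $\xi_a$ affects nothing before the reward of round $\zeta_a$. So $U$ is a sum of at most $K$ conditionally fair signs, and $\mathbb E''e^{2\lambda U}\le e^{2\lambda^2K}$.

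Combining these three bounds by Cauchy–Schwarz gives
$$\mathbb Ee^{\lambda U}\le\exp(8J^2K\eta+\lambda^2K).$$
Jensen's inequality with $\lambda=J\sqrt\eta$ gives $\mathbb EU\le9JK\sqrt\eta$. With (8), this proves (7).

**Step 5: hiding a better arm.** Apply Lemma 3 with $\kappa=1$ to (6), and let $H$ now be the union of these sets, so that $|H|\le J/\gamma$. Take the pieces $P_j=I_j\setminus H$. Let $M_{a,j,r}(t)$ count the users with at least $r$ pulls of $a$ in $P_j\cap[1,t]$, and put $\Gamma=120J^2$.

Redefine $\zeta_a$ as the first $t$ at which
$$T_a(t)>t^*/2\quad\text{or}\quad rM_{a,j,r}(t)>\Gamma N_\infty(\Delta,r)\ \text{ for some $j$ and some power of two $r$}.$$
Fix $a\ge2$. Let $g(z)$ be the probability that $\zeta_a\le t^*$ when $\theta_a=z$ and the other arms follow the prior. We bound $g(0)$ by considering three ways to stop.

1. By symmetry with arm 1, $T_a(t^*)>t^*/2$ has probability at most $1/2$.
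2. If a pair $(j,r)$ with $s_j<N_\infty(\Delta,r)$ triggers, then $T_a(\tau_j)>s_j$. By (7), this has total probability $O(J^3\sqrt\eta)\le0.05$.
3. Every other pair satisfies $\sum_{a'}rM_{a',j,r}(t^*)\le V_{P_j}(Kr)<KN_\infty(\Delta,r)$. So at most $J^2K/\Gamma$ arms trigger such pairs. Each of the $K-1$ random arms is top with probability $1/3$, so this case has probability at most $6J^2/\Gamma=0.05$.

Thus $g(0)\le0.6$.

If $\theta_a=-\eta\Delta$, every other arm has gap at least $\eta\Delta$. Since $\Delta t^*\ge R/2$, the regret assumption gives $g(-\eta\Delta)\ge1-4\eta$.

Finally, mute $H$ and apply Lemma 4 with $S=\{a\}$, $t_0=t^*$ and $D=\Delta$. Its hypothesis holds by the definition of $\zeta_a$. Integrating over $\mu_a$ and undoing the muting gives
$$g(-\eta\Delta)-g(0)\le28J^2\Gamma\eta+4J\eta=O(J^4\eta).$$
For small $c$, this contradicts the two preceding bounds. ∎

## C OMITTED PROOFS FOR SECTION 5

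We first record two ways to evaluate $\Phi$.

**Sufficient condition.** Let $\gamma\le1$ and $R_0\ge\max\{\sqrt{KT},K/\gamma\}$. For a scale $\Delta\ge R_0/T$, let $D$ be $\min\{1,R_0\Delta^2/K,R_0\gamma\Delta/K\}$ rounded down to a power of two. Then
$$D\ge\Delta,\qquad K\max\{\Delta^{-2},(\gamma\Delta)^{-1}\}\le B:=R_0/D. \tag{10}$$
Take $R=2C_1JR_0$ for a large constant $C_1$. Call an interval *long* if it has at least $C_1R_0/\Delta$ rounds. The first $R/\Delta$ rounds contain $J$ disjoint long intervals. By Lemma 2, $R$ is feasible if, for each such $\Delta$, every long interval selects at $\Delta$ after $D$ and, when $D<1$, screens at $D$.

**Necessary condition.** Let $\gamma>0$ be arbitrary, let $R$ be feasible, and let $2R\le T'\le T$. Take the smallest scale $\Delta\ge R/T'$, so that $\Delta<2R/T'$. For some $D\le1$, the interval $[1,T']$ selects at $\Delta$ after $D$, and it screens at $D$ unless $D=1$. Selection implies
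$$R\gtrsim\sqrt{KT'},\qquad R^3\gtrsim DKT'^2,\qquad R^2\gtrsim DKT'/\gamma. \tag{11}$$

Replacing $\epsilon$ by $\epsilon/\Lambda$ or $\epsilon/\eta$ changes the rates in Theorems 4 and 5 only by powers of $\ell$. Below, $G_0$ and $G_1$ are evaluated at $\gamma$.

### Proof of Theorem 4

*Upper bound.* Let $R_0=\sqrt{KT}+m/\gamma+\min\{G_0,G_1\}$. We may assume $R_0<T$, which implies $R_0\ge K/\gamma$. Put $w=m\Delta/D\le m$. A long interval has $V_I(w)\ge|I|w/m\ge C_1B$. So it suffices to show $KN=O(B)$ with a cap of at least $w$.

For selection, take $r=\max\{1,w/K\}$. If $r=1$, use (10). Otherwise the remaining terms satisfy
$$\frac{\sqrt{Kw}}{\gamma\Delta}=\sqrt{\frac K{\gamma\Delta}\cdot\frac m{\gamma D}}\le B,\qquad\frac w\gamma\le B.$$

If $R_0\ge G_0$, then $D=1$ and no screening is needed. So let $R_0\ge G_1$ and $D<1$, and take $r=\max\{1,w\}$. Inequality (10) handles the case $r=1$ and the term $K/D^2$. It remains to show
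$$K\sqrt w/\gamma=O(R_0),\qquad Kw/(\kappa\gamma)=O(B).$$

For $\delta=0$, the first bound follows from $w\le m$. Since $D<1$, we have $\Delta\le\max\{\sqrt{K/R_0},K/(\gamma R_0)\}$. With $R_0\ge G_1$ this gives $Km\Delta/\gamma\le R_0$, which is the second bound.

For $\delta>0$, the second bound is $w/\gamma\le B$. The definition of $D$ gives $w\le2mK\max\{T/R_0^2,1/(\gamma R_0)\}$. With $R_0\ge G_1$ this gives $K^2w/\gamma^2\le2R_0^2$, which is the first bound.

*Lower bound.* Use consecutive sessions of length $m$. Compare the instance in which only arm 1 pays (always 1) with the one in which only arm 2 pays. The first $m$ actions depend on one user, so by (1) their laws are at total variation distance at most $1-1/(2e)$. This forces regret $\Omega(m)$.

By Theorem 3, it now suffices to bound from below every feasible $R$ with $m\le R\le T/2$. For $T'\ge m$ we have $V_{[1,T']}(w)\le2T'w/m$. Selection with $T'=2R$ requires $Kr/\gamma\le4RKr/m$, so $R\gtrsim m/\gamma$. Also $R\gtrsim\sqrt{KT}$ by (11).

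For $\delta>0$, take $T'=T$. If $D=1$, then (11) gives $R\gtrsim G_0$. Otherwise $K\sqrt r/(\gamma D)$ is at most both $2Tr/m$ and $R/D$. Multiplying these bounds gives $D\ge K^2m/(2\gamma^2TR)$, and (11) gives $R\gtrsim G_1$.

For $\delta=0$, take $T'=\min\{T,Km/(4\gamma)\}$. If $R>T'/2$ we are done, since $G_1=\tilde O(Km/\gamma)$. Otherwise screening in $[1,T']$ would require $Kr/\gamma\le2T'r/m$, which is false. So $D=1$, and (11) gives $R\gtrsim\min\{G_0,G_1\}$. ∎

### Proof of Theorem 5

For $1\le w\le|I|$, put $n=(|I|/w)^{1/\beta}$. The first $\lceil n\rceil$ users contribute $O(nw)$ to $V_I(w)$. The others own $O(|I|n^{1-\beta}+n)=O(nw)$ rounds in total. Conversely, $V_I(w)\ge w$, and every user $u\le c_\beta n$ has at least $w$ rounds, for a constant $c_\beta>0$. Thus
$$V_I(w)\asymp|I|^{1/\beta}w^{1-1/\beta}. \tag{12}$$
The upper bound in (12) also holds for $w>|I|$. Write $F=(K/\gamma^2)^{\beta-1}$.

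*Upper bound.* Let $R_0=\sqrt{KT}\max\{\gamma^{1-\beta},F^{1/6}\}+(K/\gamma^2)^2$. At target $d$, take $r=\max\{1,\gamma^2/d^2\}$. Both kinds of task then have
$$N=N(d):=\max\{d^{-2},(\gamma d)^{-1}\},\qquad1\le N/r\le\gamma^{-2}.$$
The budget constraints follow from (10). By (12), selection needs an interval of length $O(KN(\Delta)\gamma^{2-2\beta})$, and screening needs length $O(KN(D)F)$. We check that both lengths are $O(R_0/\Delta)$.

- If the target is at least $\gamma$, then $N\le\gamma^{-2}$ and the length is $O(R_0)$.
- For selection with $\Delta<\gamma$, use $R_0\Delta\ge R_0^2/T\ge K\gamma^{2-2\beta}$.
- For screening with $D<\gamma$, we have $D\ge R_0\Delta^2/(2K)$ and $R_0\Delta\ge KF^{1/3}$. Hence $KF/D^2\le4R_0/\Delta$.

*Lower bound.* The claimed rate is at most $T$, so let $R\le T/2$ be feasible and take $T'=T$. A weighted geometric mean of the first two terms of $N_\kappa$, with weight $2-2/\beta\in(0,1]$ on the second, gives
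$$N_\kappa(d,r)\ge r^{1-1/\beta}\,\gamma^{2/\beta-2}\,d^{-2/\beta}.$$
Comparing this with (12), selection forces $\Delta^2\gtrsim K\gamma^{2-2\beta}/T$. Hence $R\gtrsim\sqrt{KT}\,\gamma^{1-\beta}$.

In the same way, screening forces $D^2\gtrsim KF/T$. This inequality also holds when $D=1$, because $KF\le T$. By (11), $R^3\gtrsim KT^2\sqrt{KF/T}$, that is, $R\gtrsim\sqrt{KT}\,F^{1/6}$. Theorem 3 completes the proof. ∎
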